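# Distribution-Dependent Sample Complexity of Linear Classification Near Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the sample complexity of noiseless linear classification in a small neighborhood of any given labeled distribution whose marginal gives zero mass to hyperplanes. For every such marginal on $\mathbb R^d$ and every linear classifier $w^*$, reaching error $\epsilon$ requires $\Omega(d/\epsilon)$ examples. This holds for every learner, even one that knows the marginal and knows that the target is within $O(\epsilon\ln^2(1/\epsilon))$ of $w^*$. The hard-margin SVM matches the bound, so it is locally minimax optimal at each of these distributions. No assumption on moments, tails or independence is needed. The radius can be reduced to $\epsilon\ln(1/\epsilon)$ times any fixed iterated logarithm. It cannot be reduced to $o(\epsilon\ln(1/\epsilon))$: in such neighborhoods the dependence on $d$ can disappear entirely. The proof combines a local form of the upper bound theorem for polytopes with a volume inequality for Chow parameters.

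## 1 Introduction

The aim of this paper is to find how many examples are needed to learn a linear classifier when both the data distribution and the labeling are specified.

The VC bound is tight in the sense that some distribution attains it. Sabato, Srebro and Tishby (2013) asked what happens on a *specific* distribution. For margin-error minimization on sub-Gaussian product distributions, they showed that the answer is governed by the margin-adapted dimension, whatever the labels are. Their lower bound concerns the worst implementation of one learning rule, requires independent features, and does not capture the dependence on the accuracy. They concluded by asking for the true sample complexity under other distributions and other learning approaches.

We address this question for noiseless linear classification without a margin constraint, and for all learning rules at once. A lower bound for all rules cannot concern a single labeled distribution, since a rule may ignore the data and output the right answer. The standard remedy is to require success on a small neighborhood of the given distribution. The smaller the neighborhood, the more the bound says about that distribution.

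Let $D$ have marginal $\mu$ and labels given by a linear classifier $w^*$. Let $m(\epsilon,\delta,R,D)$ be the number of examples that the best learner needs to reach error $\epsilon$ with probability $1-\delta$, on all targets that disagree with $w^*$ on mass at most $R$. The learner may depend on $D$. We prove that whenever $\mu$ gives zero mass to hyperplanes,

$$
m(\epsilon,\delta,R,D)=\Theta\!\left(\frac{d+\ln(1/\delta)}{\epsilon}\right)\qquad\text{for all }R\ge C\epsilon\ln^2(1/\epsilon). \tag{1}
$$

All constants are universal. At radius $R=\epsilon$ no examples are needed, since the learner can output $w^*$. Thus enlarging the neighborhood by logarithmic factors restores the full worst-case complexity, at every such marginal and every target.

One might expect (1) to hold already at $R=C\epsilon$. We show that this is false, and we locate the required radius at $\epsilon\ln(1/\epsilon)$, up to an arbitrarily iterated logarithm.

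The proof has three main components:

- A measure of the local complexity of a neighborhood, called its *vertex excess*.
- A proof that a $k$-dimensional neighborhood with bounded excess forces error $\Omega(k/m)$ from $m$ examples.
- A *pinning lemma*, which shows that forcing the separator through well-chosen points reduces the excess to about its logarithm, while keeping half of the dimensions.

### 1.1 Paper Structure

Section 2 reviews earlier work. Sections 3 and 4 give definitions and preliminaries, and Section 5 introduces the vertex excess. The lower bound, Theorem 10, is proved in Section 6. Section 7 shows that the logarithmic radius is necessary, and Section 8 gives applications. Deferred proofs are in Appendix A.

## 2 Related Work

The classical lower bound of Ehrenfeucht et al. (1989) uses a distribution constructed to be hard. Learning under a fixed, known marginal was studied by Benedek and Itai (1991), whose bounds in terms of covering numbers are not tight.

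The closest results are those of Long (1995), who proved an $\Omega(d/\epsilon)$ bound for halfspaces under the uniform distribution, and of Balcan and Long (2013), who extended it to nearly log-concave distributions. These bounds take the worst case over all homogeneous targets. They rest on a comparison between the disagreement of two classifiers and the angle between them, which is unavailable for general marginals. We keep their idea of comparing a volume with a count of labelings. For a small neighborhood the usual count is far too large, and the pinning lemma is our way around this.

Ben-David, Lu and Pál (2008) proved lower bounds under arbitrary continuous marginals for some classes on the line, and asked whether knowing the marginal can help. For general classes it can (Darnstädt, Simon and Szörényi, 2013; Golovnev, Pál and Szörényi, 2019). Dughmi and Pour (2026) therefore study a relaxed form of optimality for each marginal. These works also take the worst case over targets. Our benchmark is a finite-sample version of the local minimax criterion of Hájek (1972).

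Several of our tools are borrowed:

- Lemma 4 uses the statistically equivalent blocks of Tukey (1947).
- Lemma 5 uses a local version of the parameters of Chow (1961), a scatter normalization in the style of Maronna (1976) and Forster (2002), and the zonoid volume bound of Ball (1991).
- Theorem 7 follows Haussler, Kearns and Schapire (1994) in relating error to the information in each new label.
- Lemma 8 combines the sampling method of Clarkson and Shor (1989) with Seidel's (1995) proof of the asymptotic upper bound theorem.

## 3 Problem Setting and Definitions

Examples lie in $\mathbb R^{d+1}$, where $d\ge1$. A vector $w\neq0$ defines the classifier $h_w(x)=\operatorname{sign}\langle w,x\rangle$, with $\operatorname{sign}0=1$. Affine classifiers on $\mathbb R^d$ are obtained through the map $x\mapsto(x,1)$.

A marginal $\mu$ is *non-degenerate* if $\mu(w^\perp)=0$ for all $w\ne0$. Every distribution with a density on $\mathbb R^d$ gives a non-degenerate marginal. Define the pseudometric

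$$
\rho(v,w)=\mu\{x:h_v(x)\ne h_w(x)\}.
$$

For non-degenerate $\mu$ it is continuous, and $\rho(w,-w)=1$.

A *learner* maps a labeled sample to a prediction rule $f$. Both the learner and the rule may be randomized, and the rule need not be linear. The error of $f$ on the target $w$ is $\ell(f,w)=\mathbb P[f(X)\ne h_w(X)]$, where $X\sim\mu$.

**Definition 1 (Local sample complexity).** Let $D$ be the law of $(X,h_{w^*}(X))$. Then $m(\epsilon,\delta,R,D)$ is the least $m$ for which some learner has the following property. For every $w$ with $\rho(w,w^*)\le R$, given $m$ independent examples from $\mu$ labeled by $h_w$, its output satisfies $\mathbb P[\ell(f,w)>\epsilon]\le\delta$.

Throughout Sections 5 and 6, $\mu$ is non-degenerate and $X_1,X_2,\dots$ are independent draws from it. We write $|A|$ for the Lebesgue volume of $A\subseteq\mathbb R^k$.

## 4 Preliminaries

The upper bound in (1) is known. Bousquet, Hanneke, Moran and Zhivotovskiy (2020) proved that, for every marginal and every linear target, the hard-margin SVM reaches error $\epsilon$ with probability $1-\delta$ from $O((d+\ln(1/\delta))/\epsilon)$ examples.

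We use the volume formula for zonoids (see Vitale, 1991). If $\nu$ is a finite measure and $u$ is a bounded map into $\mathbb R^k$, then

$$
\Big|\Big\{\int g\,u\,d\nu:0\le g\le1\Big\}\Big|=\frac1{k!}\int|\det(u(x_1),\dots,u(x_k))|\,d\nu^k. \tag{2}
$$

We also use a consequence of the rearrangement of Knothe (1957). It is proved in Appendix A.1.

**Lemma 2.** Let $Z$ be uniform on a bounded set $A\subseteq\mathbb R^k$ of positive volume. There is a function $G$ of $Z$, uniformly distributed on $[-1,1]^k$, such that $\mathbb E\langle G,Z\rangle\ge\frac{k}{4e}|A|^{1/k}$.

## 5 The Vertex Excess

A *$k$-flat* is a linear subspace $L\subseteq\mathbb R^{d+1}$ of dimension $k+1$, viewed as a $k$-parameter family of classifiers. For $0\neq w\in L$, let

$$
B_L(w,r)=\{v\in L\setminus\{0\}:\rho(v,w)\le r\}.
$$

For an index set $I$, let $L_I=\{v\in L:\langle v,X_i\rangle=0\text{ for all }i\in I\}$. By non-degeneracy, almost surely $\dim L_I=k+1-|I|$ whenever $|I|\le k+1$. When $|I|=k$, the subspace $L_I$ is a line, which we call a *vertex*.

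**Definition 3 (Vertex excess).** For a $k$-flat $L$ with $k\geq1$, a nonzero $w\in L$, and $0<r\le1/4$, define

$$
V_L(w,r)=\mathbb P\big[L_{\{1,\dots,k\}}\text{ meets }B_L(w,r)\big],\qquad
\mathcal E_L(w,r)=\frac1k\ln\frac{V_L(w,r)}{r^k}.
$$

For example, let $\mu$ be uniform on a circle in the plane, and let $w$ label the whole circle negative. Two random points cut off an arc of mass at most $r$ with probability $2r$. Here $k=2$, so the excess is $\frac12\ln(2/r)$. It is large because a short arc can be placed anywhere. If we keep only the separators through one fixed point of the circle, then $k=1$ and the excess drops to $\ln2$.

The next lemma shows that the labeling of a sample can be described by a nearby vertex.

**Lemma 4.** Let $L$ be a $k$-flat, let $0\ne w\in L$, and let $n\ge k$. From $X_1,\dots,X_n$ one can choose a $k$-set $I$ and a nonzero $v\in L_I$ such that:

1. $h_v(X_i)=h_w(X_i)$ for all $i\notin I$.
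2. $\rho(v,w)$ is stochastically dominated by $U_{k:n}$, the $k$-th smallest of $n$ independent uniform variables on $[0,1]$.

**Proof.** We use induction on $k$, for all non-degenerate marginals simultaneously. For $k=0$, take $v=w$ and set $U_{0:n}=0$.

For $k\ge1$, choose $w'\in L$ linearly independent of $w$, and let $w_t=w\cos t+w'\sin t$. For almost every $x$ there is a unique $t(x)\in(0,\pi)$ with $\langle w_{t(x)},x\rangle=0$. The law of $t(X)$ is continuous. Let $\tau=\min_i t(X_i)$, attained at $i_0$. Then $\mu\{t>\tau\}$ has the law of $1-U_{1:n}$.

Given $i_0$ and $X_{i_0}$, the other points are independent draws from the non-degenerate marginal $\mu'=\mu(\cdot\mid t>\tau)$. Apply the induction hypothesis to these points, with the flat $L_{\{i_0\}}$ and the vector $w_\tau$, and add $i_0$ to the resulting index set. The classifiers $w_\tau$ and $w$ agree on $\{t>\tau\}$. This gives the first claim, and also

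$$
1-\rho(v,w)\ge\mu\{t>\tau\}\,\big(1-\rho_{\mu'}(v,w_\tau)\big).
$$

The second claim follows because $1-U_{k:n}$ is distributed as the product of independent copies of $1-U_{1:n}$ and $1-U_{k-1:n-1}$. ∎

In particular, $\mathbb E\rho(v,w)\le k/(n+1)$. Taking $n=k$ gives

$$
V_L(w,r)\ge r^k,\qquad\text{and hence}\qquad 0\le\mathcal E_L(w,r)\le\ln(1/r). \tag{3}
$$

## 6 A Distribution-Dependent Lower Bound

Section 6.1 shows that neighborhoods with small excess are hard to learn. Section 6.2 shows how to reduce the excess. Section 6.3 combines the two.

### 6.1 A Lower Bound Based on the Vertex Excess

We first construct a large family of targets near a given classifier. Each target is indexed by a moment of its disagreement region.

**Lemma 5.** Let $L$ be a $k$-flat with $k\ge1$, let $0\ne w\in L$, and let $0<r\le1/4$. There exist:

- a map $u$ into the Euclidean unit ball of $\mathbb R^k$;
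- a bounded open set $\Omega\subseteq\mathbb R^k$ with $|\Omega|\ge(r/k)^k$;
- a measurable map $z\mapsto w_z$ from $\Omega$ to $B_L(w,4r)$;

such that the indicators $b_z(x)=\mathbf 1[h_{w_z}(x)\ne h_w(x)]$ satisfy

$$
\int b_z\,u\,d\mu=z\qquad\text{for all }z\in\Omega. \tag{4}
$$

**Proof.** Identify $L\cap w^\perp$ with $\mathbb R^k$, let $P$ be the orthogonal projection onto it, and put $\xi(x)=Px/\langle w,x\rangle$. The law of $\xi$ gives zero mass to every affine hyperplane. Up to a null set, the classifiers $w-a$ and $w$ disagree exactly where $\langle a,\xi\rangle>1$.

*Normalization.* Let $\theta(t)=\min(1,(t-1)_+)$ and $\psi(t)=\int_0^t\theta(y)\,dy/y$. Choose $T$ with $\mu\{\|\xi\|>T\}\le r$. For invertible matrices $M$, define

$$
F(M)=\int_{\|\xi\|\le T}\psi(\|M\xi\|)\,d\mu-\frac rk\ln|\det M|.
$$

By compactness of the sphere, there is $\eta>0$ such that $\mu\{|\langle y,\xi\rangle|<\eta\}\le1/4$ for every unit vector $y$. Since $\psi(t)\ge\ln_+(t/2)$,

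$$
F(M)\ge\tfrac12\ln_+(\eta\|M\|/2)-\frac rk\ln|\det M|.
$$

We have $|\det M|\le\|M\|^k$ and $r\le1/4$. So $F$ tends to infinity if $\|M\|\to\infty$ or $\det M\to0$, and it has a minimizer $M$. Set

$$
\alpha=\frac1{\max(1,\|M\xi\|)},\qquad u=\alpha M\xi,\qquad \omega=\theta(\|M\xi\|)\,\mathbf 1[\|\xi\|\le T].
$$

Then $\|u\|\le1$, with equality wherever $\omega>0$. Differentiating $F((I+tH)M)$ at $t=0$, for every matrix $H$, gives

$$
\int\omega\,uu^{\mathsf T}d\mu=\frac rk I.
$$

Taking traces gives $\int\omega\,d\mu=r$. If $\alpha<1/2$, then $\omega=1$ or $\|\xi\|>T$. Hence $\mu\{\alpha<1/2\}\le2r$.

*The index set.* Let $\Omega$ be the interior of the convex set $\{\int g\,u\,d\mu:0\le g\le\omega\}$. A determinant of unit vectors has absolute value at most $1$. So (2) and the Cauchy–Binet formula give

$$
|\Omega|\ge\frac1{k!}\int\det(u(x_1),\dots,u(x_k))^2\prod_i\omega(x_i)\,d\mu^k=\det\Big(\frac rkI\Big)=\Big(\frac rk\Big)^k.
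$$

*The targets.* For $z\in\Omega$, consider the convex function

$$
a\mapsto\int(\langle a,u\rangle-\alpha)_+\,d\mu-\langle a,z\rangle.
$$

It is at least $\sup_{z'\in\Omega}\langle a,z'-z\rangle-1$, so it tends to infinity with $\|a\|$. It is differentiable, because hyperplanes have zero mass. Let $a_z$ be its minimizer of least norm, and put $w_z=w-M^{\mathsf T}a_z$. Then $b_z=\mathbf 1[\langle a_z,u\rangle>\alpha]$ almost everywhere, and the first-order condition is (4).

Finally, write $z=\int g\,u\,d\mu$ with $0\le g\le\omega$. Almost everywhere,

$$
(b_z-g)(\langle a_z,u\rangle-\alpha)\ge0.
$$

Integrating and using (4) gives $\int b_z\alpha\,d\mu\le\int g\alpha\,d\mu\le r$. Therefore

$$
\rho(w_z,w)\le\mu\{\alpha<1/2\}+2\int b_z\alpha\,d\mu\le4r.\qquad∎
$$

For a set $A\subseteq\Omega$ of positive volume, let $q_A(x)$ be the average of $b_z(x)$ over $z\in A$. Define

$$
\varphi(q)=q\min\big(k,\ln(1/q)\big),\qquad\Psi(q)=\varphi(q)+\varphi(1-q),
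$$

$$
\operatorname{err}(A)=\int\min(q_A,1-q_A)\,d\mu,\qquad\operatorname{info}(A)=\int\Psi(q_A)\,d\mu.
$$

Both $\varphi$ and $\Psi$ are concave and nonnegative on $[0,1]$. If the target's index is uniform on $A$, then $\operatorname{err}(A)$ is the least expected error of any prediction rule. The quantity $\operatorname{info}(A)$ is the expected information in one more label, truncated at $k$. The next lemma shows that the two cannot both be small when $A$ is large.

**Lemma 6.** For every $A\subseteq\Omega$ of positive volume,

$$
\operatorname{err}(A)\cdot\operatorname{info}(A)\ge\frac{k^2}{32e^2}|A|^{2/k}.
$$

**Proof.** Take $Z$ and $G$ from Lemma 2. Fix $x$ and let $g=\langle G,u(x)\rangle$. Then $g$ is symmetric, $|g|\le\sqrt k$, and $\mathbb Ee^{tg}\le e^{t^2/2}$ for all $t$.

For an event $H$ of probability $q>0$, Jensen's inequality gives $\exp(t\,\mathbb E[g\mid H])\le e^{t^2/2}/q$. Optimizing over $t$ and also using $|g|\le\sqrt k$, we get

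$$
|\mathbb E[g\mathbf 1_H]|\le\sqrt{2q\varphi(q)}.
$$

Since $\mathbb Eg=0$, the event $H$ may be replaced by its complement. Apply this to $H=\{b_Z(x)=1\}$. By (4),

$$
\frac k{4e}|A|^{1/k}\le\mathbb E\langle G,Z\rangle=\int\mathbb E\big[b_Z(x)\langle G,u(x)\rangle\big]d\mu(x)\le\int\sqrt{2\min(q_A,1-q_A)\Psi(q_A)}\,d\mu.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 7.** Let $L$ be a $k$-flat with $k\geq 1$, and suppose that $\mathcal E_L(w,s)\le E$, where $s\le1/4$. Let $n\ge8k/s$. Suppose that a learner with $n$ examples satisfies $\mathbb P[\ell(f,v)>t]\le1/4$ for every target $v\in B_L(w,s)$. Then

$$
t\ge2^{-25}e^{-2E-6}\,\frac kn.
$$

**Proof.** It suffices to treat $t>0$. Apply Lemma 5 with $r=s/8$. Draw $Z$ uniformly from $\Omega$, and label $X_1,\dots,X_{2n}$ by $w_Z\in B_L(w,s/2)$. The learner computes $f$ from the first $n$ examples.

Let $\mathcal F_i$ be generated by the learner's randomness and the first $i$ labeled examples. Given $\mathcal F_i$, the index $Z$ is uniform on the set $A_i\subseteq\Omega$ of indices consistent with these examples. Put $\sigma_i=|A_i|^{-1/k}$, which is nondecreasing in $i$, and let $K=256e^{E+1}$.

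*Step 1: the consistent set stays large.* We claim that

$$
\mathbb P[\sigma_{2n}\le Kn]\ge3/4. \tag{5}
$$

Form a list of labelings of $X_1,\dots,X_{2n}$ as follows. For each $k$-set $I$ such that $L_I$ contains some $v\in B_L(w,s)$, include the $2^k$ labelings that agree with $h_v$ outside $I$. Since $s<1/2$, the vector $v$ is unique up to positive scaling. The list does not depend on $Z$, and its expected size is at most

$$
2^k\binom{2n}kV_L(w,s)\le(4e^{E+1}ns/k)^k.
$$

Apply Lemma 4 to $w_Z$. By Markov's inequality, the resulting vertex is within $s/2$ of $w_Z$, except with probability at most $k/(ns)\le1/8$. When it is within this distance, the true labeling is on the list.

Given the points, a labeling whose consistent set has volume less than $(Kn)^{-k}$ occurs with probability less than $(Kn)^{-k}/|\Omega|$. So the probability that the true labeling is on the list and $\sigma_{2n}>Kn$ is at most

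$$
\frac{(4e^{E+1}ns/k)^k}{(Kn)^k\,(s/(8k))^k}=8^{-k}\le\frac18.
$$

This proves (5).

*Step 2: an accurate learner forces informative labels.* For $n\le i<2n$, let

$$
A_i'=\{z\in A_i:\ell(f,w_z)\le t\}.
$$

By assumption, $\mathbb E[|A_i'|/|A_i|]\ge3/4$. So $|A_i'|\ge|A_i|/2$ with probability at least $1/2$. By (5), the $\mathcal F_i$-measurable event

$$
H_i=\{|A_i'|\ge|A_i|/2,\ \ \sigma_i\le Kn\}
$$

has probability at least $1/4$.

On $H_i$ we have $\operatorname{err}(A_i')\le t$ and $|A_i'|^{2/k}\ge1/(4\sigma_i^2)$. Since $\Psi$ is concave and nonnegative, we also have $\operatorname{info}(A_i)\ge\operatorname{info}(A_i')/2$. Lemma 6, applied to $A_i'$, gives

$$
\sigma_i^2\operatorname{info}(A_i)\ge\frac{k^2}{256e^2t}\qquad\text{on }H_i. \tag{6}
$$

*Step 3: summing the information.* Let $y_i=\min(1,\ln(\sigma_{i+1}/\sigma_i))$. Given $\mathcal F_i$ and $X_{i+1}$, write $q=q_{A_i}(X_{i+1})$. The ratio $|A_{i+1}|/|A_i|$ equals $q$ with probability $q$, and $1-q$ otherwise. Therefore

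$$
\mathbb E[y_i\mid\mathcal F_i]=\operatorname{info}(A_i)/k.
$$

Let $\tilde\sigma_i=\min(\sigma_i,eKn)$, which is also nondecreasing. On $H_i$ we have $\tilde\sigma_i=\sigma_i$ and $\tilde\sigma_{i+1}\ge\sigma_ie^{y_i}$, so $\tilde\sigma_{i+1}^2-\tilde\sigma_i^2\ge2\sigma_i^2y_i$. By (6),

$$
(eKn)^2\ge\sum_{i=n}^{2n-1}\mathbb E[\tilde\sigma_{i+1}^2-\tilde\sigma_i^2]\ge n\cdot\frac14\cdot\frac2k\cdot\frac{k^2}{256e^2t}.
$$

Rearranging gives the theorem. ∎

### 6.2 Reducing the Excess by Pinning

The excess can be of order $\ln(1/s)$, as the circle example shows. In that case Theorem 7 loses a power of $s$. We now show that the remedy used for the circle works for every non-degenerate marginal.

**Lemma 8 (Pinning).** Let $L$ be a $k$-flat with $k\ge1$, let $0\ne w\in L$, and let $r,s>0$ satisfy $r+s\le1/4$. Put $k'=\lceil k/2\rceil$. There are a $k'$-flat $L'\subseteq L$ and a vector $w'\in L'\cap B_L(w,r)$ such that

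$$
V_{L'}(w',s)\le e^{5k}\,r^{k'}\,\frac{V_L(w,r+s)}{V_L(w,r)}.
$$

**Proof.** Let $p=k-k'$, and let $Q$ be the probability that $L_{\{1,\dots,p\}}$ meets $B_L(w,r)$. We first show that

$$
V_L(w,r)\le e^{5k}r^{k'}Q. \tag{7}
$$

Let $n=k+\lfloor k/r\rfloor$, so that $k/r\le n\le2k/r$. Write $Y_i=h_w(X_i)$, and consider

$$
\Pi=\Big\{v\in L:\ Y_i\langle v,X_i\rangle\ge0\text{ for all }i\le n,\quad\sum_{i\le n}Y_i\langle v,X_i\rangle=1\Big\}.
$$

Almost surely, no nonzero vector of $L$ is orthogonal to $k+1$ of the points, and a multiple of $w$ satisfies all the inequalities strictly. So $\Pi$ is a $k$-dimensional polytope, and exactly $k$ inequalities are tight at each of its vertices. Let $N$ be the number of its vertices that lie in $B_L(w,r)$.

To bound $N$ from below, fix a $k$-set $I$. With probability $V_L(w,r)$, the line $L_I$ contains some $v\in B_L(w,r)$. Given this, $v$ agrees with $w$ on all the other points with probability at least $(1-r)^{n-k}\ge e^{-2k}$. A positive multiple of $v$ is then a vertex of $\Pi$. Different sets $I$ give different vertices, so

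$$
\mathbb EN\ge\binom nke^{-2k}V_L(w,r)\ge r^{-k}e^{-2k}V_L(w,r).
$$

To bound $N$ from above, choose a linear function that takes distinct values on the vertices of $\Pi$. Each vertex has $k$ edges, one for each tight inequality that can be relaxed. Among them there are $k'$ edges along which the function increases, or $k'$ along which it decreases.

Let $J$ index the other $p$ tight inequalities. By convexity, the vertex is the unique minimizer or the unique maximizer of the function on the face $\Pi\cap L_J$. Thus each $J$ is assigned to at most two vertices. If the vertex lies in $B_L(w,r)$, then $L_J$ meets this ball. Hence

$$
\mathbb EN\le2\binom npQ\le2r^{-p}\frac{(2k)^p}{p!}Q\le2r^{-p}e^{2k}Q.
$$

Comparing the two bounds proves (7).

Now let $W$ be the conditional probability, given $X_1,\dots,X_p$, that $L_{\{1,\dots,k\}}$ meets $B_L(w,r+s)$. Then $\mathbb EW=V_L(w,r+s)$. So there is an outcome of $X_1,\dots,X_p$ for which:

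- $L'=L_{\{1,\dots,p\}}$ is a $k'$-flat;
- $L'$ contains some $w'\in B_L(w,r)$;
- $W\le V_L(w,r+s)/Q$.

Since $B_{L'}(w',s)\subseteq B_L(w,r+s)$, we have $V_{L'}(w',s)\le W$. The lemma follows from (7). ∎

After pinning, the excess is controlled by the rate at which $V_L$ grows. The pigeonhole principle provides a radius at which this growth is slow.

**Lemma 9.** Suppose that $L$ is a $k$-flat and $\mathcal E_L(w,R)\le E$, where $R\le1/4$. Let $N\ge1$ be an integer. For each of the following two statements, there are a $\lceil k/2\rceil$-flat $L'\subseteq L$ and a ball $B_{L'}(w',s)\subseteq B_L(w,R)$ that satisfy it.

(a) $s=R/(2N)$ and $\mathcal E_{L'}(w',s)\le10+\ln(2N)+2(E+1)/N$.

(b) $2^{-N}R\le s\le R$ and $\mathcal E_{L'}(w',s)\le12+2E/N$.

**Proof.** Let $g(r)=\frac1k\ln V_L(w,r)$. Whenever $r+s\le R$, Lemma 8 gives a ball inside $B_L(w,R)$ with

$$
\mathcal E_{L'}(w',s)\le10+\ln(r/s)+2\big(g(r+s)-g(r)\big). \tag{8}
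$$

For (a), inequality (3) gives $g(R)-g(R/2)\le E+\ln2$. Split $[R/2,R]$ into $N$ intervals of length $s$. On one of them $g$ increases by at most $(E+1)/N$. Apply (8) to this interval, using $r/s\le2N$.

For (b), inequality (3) gives $g(R)-g(2^{-N}R)\le E+N\ln2$. So for some $r=2^{-i}R$ with $1\le i\le N$, we have $g(2r)-g(r)\le E/N+\ln2$. Apply (8) with $s=r$. ∎

### 6.3 A Lower Bound Near Every Target

For $m\ge d$, define the iterated logarithms

$$
\lambda_1=1+\ln(m/d),\qquad\lambda_{i+1}=1+\ln\lambda_i.
$$

They satisfy $1\le\lambda_{i+1}\le\lambda_i$.

**Theorem 10 (Local lower bound).** There is a universal constant $c\in(0,1)$ such that the following holds. Let $\mu$ be any non-degenerate marginal, let $w^*\neq0$, and let $m\ge d$ and $j\ge1$ be integers. For every learner that uses $m$ examples, there is a target $w$ with

$$
\rho(w,w^*)\le\frac dm\,\lambda_1\lambda_j
\qquad\text{and}\qquad
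\mathbb P\Big[\ell(f,w)>c^{\,j}\,\frac dm\Big]>\frac14.
$$

**Proof.** Let $L_1=\mathbb R^{d+1}$, $w_1=w^*$ and $R_1=d\lambda_1\lambda_j/(6m)$. Since $(1+\ln x)^2/x\le4/e$ for $x\ge1$, we have $R_1\le1/4$.

We construct nested balls $B_{L_i}(w_i,R_i)$, for $i=1,\dots,j+1$, such that

$$
\mathcal E_{L_i}(w_i,R_i)\le20\lambda_i.
$$

For $i=1$ this follows from (3), because $\ln(1/R_1)\le\ln(6m/d)$. Given the $i$-th ball, apply Lemma 9(a) with $E=20\lambda_i$ and

$$
N=\lceil20\lambda_i/\lambda_{i+1}\rceil\le21\lambda_i/\lambda_{i+1}.
$$

The new excess is at most $10+\ln42+\ln\lambda_i+2.1\lambda_{i+1}\le20\lambda_{i+1}$. The new radius satisfies $R_{i+1}\ge R_i\lambda_{i+1}/(42\lambda_i)$. These factors telescope, so $R_{j+1}\ge R_1/(42^j\lambda_1)$.

Apply Lemma 9(b) to the last ball, with $N=\lceil\lambda_{j+1}\rceil$. Then $2^N\le4\lambda_j$. We obtain a $k$-flat $L$ and a ball $B_L(w',s)\subseteq B_{L_1}(w^*,R_1)$ with

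$$
\frac d{2^{j+1}}\le k\le d,\qquad s\ge\frac d{24\cdot42^jm},\qquad\mathcal E_L(w',s)\le52.
$$

Let $n=192\cdot42^jm$, so that $n\ge8k/s$. A learner that uses $m$ examples is also a learner that uses $n$ examples. By Theorem 7, if its error is at most $t$ with probability at least $3/4$ on every target in this ball, then

$$
t\ge2^{-25}e^{-110}\frac kn\ge\frac{2^{-25}e^{-110}}{384\cdot84^j}\cdot\frac dm.
$$

For a small enough universal $c$, the right-hand side exceeds $c^jd/m$ for all $j\ge1$. ∎

We have not tried to optimize $c$. For each fixed $j$, the bound has the optimal order $d/m$. Taking $j=\log^*(m/d)+O(1)$ gives radius $O(\frac dm\lambda_1)$, at the cost of a factor $2^{O(\log^*(m/d))}$ in the error.

**Corollary 11 (Local sample complexity).** There are universal constants $\epsilon_0,C>0$ such that (1) holds for every $D$ with a non-degenerate marginal and linear labels, for all $\epsilon\le\epsilon_0$ and $\delta\le1/4$.

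**Proof.** The upper bound was stated in Section 4. For the lower bound, apply Theorem 10 with $j=1$ and $m=\lfloor cd/\epsilon\rfloor\ge d$. The radius is $O(\epsilon\ln^2(1/\epsilon))$, and $cd/m\ge\epsilon$. So the local sample complexity exceeds $m$.

For the dependence on $\delta$, use the continuity of $\rho$ to choose $w$ with $\rho(w,w^*)=3\epsilon$. No rule has error at most $\epsilon$ on both targets. They label $n$ examples identically with probability $(1-3\epsilon)^n$. Success therefore requires $(1-3\epsilon)^n\le2\delta$, which gives $n=\Omega(\ln(1/\delta)/\epsilon)$. ∎

## 7 On the Limitations of Smaller Neighborhoods

The factor $\lambda_1$ in the radius of Theorem 10 is necessary. In the following construction, a single positive example determines the labels of almost all of the positive region, in any dimension.

**Theorem 12.** Let $d\ge2$, and suppose that $J=\big\lfloor\frac{\ln m}{d\ln(26d)}\big\rfloor\ge1$. There are a non-degenerate marginal, a classifier $w^*$ and a learner that uses $m$ examples, such that

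$$
\mathbb P[\ell(f,w)>4/m]<1/4\qquad\text{whenever }\rho(w,w^*)\le(J-1)/m.
$$

**Proof.** We use affine classifiers on $\mathbb R^d$. Let $\kappa(\theta)$ be the fraction of a sphere that lies within angle $\theta$ of a pole. It is proportional to $\int_0^\theta\sin^{d-2}t\,dt$, so $\kappa(\theta)/\theta^{d-1}$ is nonincreasing on $(0,\pi]$. In particular, $\kappa(\theta)\ge(\theta/\pi)^{d-1}$.

*The distribution.* For $i=1,\dots,J$, let $\theta_i=(8d)^{-i}$, and let $S_i$ be the centered sphere of radius $1/\cos\theta_i$. Spread mass $1/(m\kappa(\theta_i))$ uniformly on $S_i$. The total is at most

$$
2\big(\pi(8d)^J\big)^{d-1}/m\le(26d)^{Jd}/m\le1.
$$

Spread the remaining mass uniformly on the unit ball. Let $w^*$ label the whole support negative.

Consider a positive region $\{x:\langle a,x\rangle\ge b\}$ with $\|a\|=1$. If $b=1$, it has mass exactly $1/m$ on each sphere. So every target in the neighborhood can be written in this form with $b=1/\cos\phi>1$, for some $\phi\in(0,\pi/2)$.

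On $S_l$, the positive region is empty if $\phi>\theta_l$. Otherwise it is a cap around $a$, whose angular radius $\zeta$ satisfies $\cos\zeta\cos\phi=\cos\theta_l$. Since $\cos\theta_l\le\cos(\theta_l-\phi)\cos\phi$,

$$
\theta_l-\phi\le\zeta\le\theta_l. \tag{9}
$$

*The learner.* If the sample has no positive example, set $i=0$ and output $w^*$. Otherwise, let $i$ be the largest index such that $S_i$ contains a positive example $x$. Output the halfspace that is tangent to $S_i$ at $x$ and does not contain the origin.

*The error.* Suppose that $i\ge1$. Since $x$ is positive, $\phi\le\theta_i$, and the angle between $x$ and $a$ is at most $\theta_i$.

Fix $l<i$, and let $y=\theta_i/\theta_l$. By (9), the true and predicted caps on $S_l$ both contain the cap of radius $(1-2y)\theta_l$ around $a$. Both are contained in the cap of radius $(1+y)\theta_l$ around $a$. The error on $S_l$ is therefore at most

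$$
\frac{(1+y)^{d-1}-(1-2y)^{d-1}}m\le\frac{4dy}m.
$$

Since $y=(8d)^{l-i}$, these errors sum to at most $1/m$. The error on $S_i$ is also at most $1/m$.

For every $i\geq0$, the remaining error is $\mu(P_i)$, where $P_i$ is the positive part of $S_{i+1}\cup\dots\cup S_J$. By the choice of $i$, the sample misses $P_i$. The sets $P_0,\dots,P_J$ are nested. So if $\mu(P_i)>2/m$, the sample misses the smallest of these sets whose mass exceeds $2/m$. This has probability at most $e^{-2}<1/4$. ∎

Consequently, no lower bound of the form $c'd/m$, with $c'>0$ universal, can hold at radius $(d/m)\,g(m/d)$ when $g(t)=o(\ln t)$. To see this, fix $d>\max(2,4/c')$ and let $m$ grow. The radius eventually falls below $(J-1)/m$, and Theorem 12 applies.

## 8 Conclusions

Theorems 10 and 12 describe noiseless linear classification near any labeled distribution with a non-degenerate marginal. The worst-case rate is already forced within distance about $\epsilon\ln(1/\epsilon)$ of the given target, and in general not within a smaller order of distance. We give three applications.

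**Example 1 (Prior knowledge and polynomial features).** Suppose that a learner has unlimited unlabeled data and a linear classifier known to have error at most $C\epsilon\ln^2(1/\epsilon)$. By Corollary 11, guaranteeing error $\epsilon$ still takes a constant fraction of the examples that suffice for the SVM with neither advantage. This is true whichever classifier it is given. The same holds for degree-$p$ polynomial threshold functions under any density on $\mathbb R^n$, with $d+1=\binom{n+p}p$, because a nonzero polynomial vanishes only on a null set.

**Example 2 (A single hard target).** The hard target in a minimax bound may change with $m$. Antos and Lugosi (1998) obtained fixed hard targets for suitably chosen marginals. Theorem 10 gives them for every non-degenerate marginal: for any learning algorithm, a dense $G_\delta$ set of targets satisfies

$$
\mathbb P[\ell(f_m,w)>cd/m]>1/4\qquad\text{for infinitely many }m,
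$$

where $f_m$ is the output on $m$ examples.

Indeed, classifiers modulo $\rho=0$ form a compact metric space. For fixed $m$, the displayed inequality defines an open set. This is because moving the target by $\eta$ changes the error by at most $\eta$, and changes the sample with probability at most $m\eta$. By Theorem 10 with $j=1$, the union of these sets over $m\ge n$ is dense for every $n$. Baire's theorem gives the claim.

Discrete marginals are covered as long as their hyperplanes are light. The following corollary is proved in Appendix A.2.

**Corollary 13.** Let $\mu$ be any marginal, let $m\ge k\ge1$, and let $L$ be a $k$-flat containing $w^*$. Suppose that $\mu(v^\perp)\le c/(40m)$ for all nonzero $v\in L$. Then for every learner that uses $m$ examples, there is a target $w$ with

$$
\rho(w,w^*)\le\frac{2k}m\Big(1+\ln\frac mk\Big)^2\qquad\text{and}\qquad\mathbb P\Big[\ell(f,w)>\frac{ck}{2m}\Big]>\frac15.
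$$

**Example 3 (The Boolean cube).** Let $\mu$ be uniform on $\{\pm1\}^d$, and let $k=\lceil d/2\rceil$. Every linear threshold function is represented by a nonempty open set of vectors, so we can choose a generic $k$-flat $L$ that contains one of them. For generic $L$, the cube points orthogonal to any nonzero $v\in L$ lie in an affine subspace of dimension at most $k-1$. Their mass is therefore at most $2^{k-1-d}\le2^{-d/2}$. So the local lower bound $\Omega(d/m)$ holds near every linear threshold function, including constants and dictators, for all $d\le m\le c\,2^{d/2}/40$.

Two questions remain open. The first is whether the factor $\lambda_j$ can be removed from Theorem 10 while keeping a universal constant. The second is to find the local sample complexity under label noise or a fixed margin constraint.

## Appendix A. Proofs Omitted from the Text

### A.1 Proof of Lemma 2

Let $T$ be a bounded real variable with a density, distribution function $F$ and differential entropy $\mathsf h(T)$. Let $T'$ be an independent copy. Comparison with the Laplace density gives $\mathsf h(T)\le\ln(2e\,\mathbb E|T-t|)$ for every $t$. Therefore

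$$
\mathbb E[T(2F(T)-1)]=\tfrac12\mathbb E|T-T'|\ge\frac{e^{\mathsf h(T)}}{4e}.
$$

Let $F_i$ be the conditional distribution function of $Z_i$ given $Z_1,\dots,Z_{i-1}$, and put $G_i=2F_i(Z_i)-1$. Given the earlier coordinates, $G_i$ is uniform on $[-1,1]$. So $G$ is uniform on the cube.

Apply the inequality above conditionally. Then use Jensen's inequality, the arithmetic–geometric mean inequality and the chain rule for entropy:

$$
\mathbb E\langle G,Z\rangle\ge\frac1{4e}\sum_{i=1}^ke^{\mathsf h(Z_i\mid Z_1,\dots,Z_{i-1})}\ge\frac k{4e}e^{\mathsf h(Z)/k}=\frac k{4e}|A|^{1/k}.\qquad∎
$$

### A.2 Proof of Corollary 13

Let $X'=P_LX+\tau G$, where $P_L$ is the orthogonal projection onto $L$ and $G$ is an independent standard Gaussian vector in $L$. For $\tau>0$, the law $\mu'$ of $X'$ is non-degenerate on $L$. For small enough $\tau$,

$$
\mathbb P[h_v(X')\ne h_v(X)]\le\frac c{20m}\qquad\text{for all nonzero }v\in L. \tag{10}
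$$

Otherwise there would be $\tau_n\to0$ and unit vectors $v_n\to v$ that violate (10). Outside the event $X\in v^\perp$, the two signs eventually agree. This contradicts $\mu(v^\perp)\le c/(40m)$.

Given a learner for $\mu$, define a learner for $\mu'$ as follows. Replace each training or test point $X'$ by a draw from the conditional law of $X$ given $X'$, and run the given learner. Apply Theorem 10 to this new learner, in dimension $k$ and with $j=1$, to obtain a target $w\in L$.

By (10), the reduction has three properties:

- The simulated sample is correctly labeled by $w$, except with probability at most $1/20$.
- The errors under the two marginals differ by at most $c/(20m)$.
- The distances from $w$ to $w^*$ under the two marginals differ by at most $c/(10m)$.

Together with Theorem 10, these give both conclusions. ∎

## References

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 30, 1998.

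M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

K. Ball. Shadows of convex bodies. *Transactions of the AMS*, 327, 1991.

S. Ben-David, T. Lu and D. Pál. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. *COLT*, 2008.

G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86, 1991.

O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

M. Darnstädt, H. U. Simon and B. Szörényi. Unlabeled data does provably help. *STACS*, 2013.

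S. Dughmi and A. F. Pour. Relatively smart: A new approach for instance-optimal learning. arXiv:2603.01346, 2026.

A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.

J. Hájek. Local asymptotic minimax and admissibility in estimation. *Sixth Berkeley Symposium*, 1972.

D. Haussler, M. Kearns and R. Schap ire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4, 1957.

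P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1995.

R. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 4, 1976.

S. Sabato, N. Srebro and N. Tishby. Distribution-dependent sample complexity of large margin learning. *Journal of Machine Learning Research*, 14, 2013.

R. Seidel. The upper bound theorem for polytopes: An easy proof of its asymptotic version. *Computational Geometry*, 5, 1995.

J. W. Tukey. Non-parametric estimation II: Statistically equivalent blocks and tolerance regions, the continuous case. *Annals of Mathematical Statistics*, 18, 1947.

R. Vitale. Expected absolute random determinants and zonoids. *Annals of Applied Probability*, 1, 1991.
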